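# Sharp limits of iterative regularization in classification under flipped labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apidopoulos, Poggio, Rosasco and Villa approximate the minimal norm separating solution of a classification problem by hinge loss diagonal descent. They bound the error caused by $N$ flipped labels and ask for lower bounds. We give sharp ones. Suppose that the inputs have norm at most $K$ and that a dual solution has norm at most $U$. The minimax error over all estimators is zero if and only if $NK^4U^2<1/2$. Once $NK^4U^2\ge16$, it is exactly $KU\sqrt N$, and the soft-margin support vector machine attains it. We then determine the worst-case error of diagonal descent, with and without inertia, for every polynomial decay rate of the regularization parameter. As the decay gets faster, the exponent of the noise level drops from $1/2$ to $1/3$, even if an oracle chooses the stopping time. Under the initialization condition of the original analysis, the error can grow linearly in $N$.

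## 1 Introduction

A regularization method is judged by comparing its error with the best error that the data allow. For linear inverse problems this comparison is well understood [9]. Early stopped gradient descent has optimal order under all Hölder source conditions, while Tikhonov regularization saturates.

In classification, the natural target is the minimal norm separating solution [8], and a natural noise level is the number $N$ of wrong labels. This setting was developed by Apidopoulos, Poggio, Rosasco and Villa [1]. They proposed a dual diagonal method for the hinge loss and an inertial variant, and proved an error bound of order $\sqrt N$ for the first. They left open the corresponding lower bounds [1, Remark 5.4] and the stability of the inertial variant. Their analysis allows the regularization parameter to decay at any speed, although their experiments favor slow decay when labels are noisy.

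In this paper we settle both questions and quantify the role of the decay. We first compute the minimax error with its exact constant, and the exact threshold below which it vanishes. We then prove matching upper and lower bounds for the two algorithms. The fastest polynomial schedules that keep the square-root rate are $\lambda_t\propto t^{-1/2}$ without inertia and $\lambda_t\propto t^{-1}$ with inertia. Faster schedules rely more on early stopping and lose a polynomial factor. Thus, under flipped labels, the iterative method saturates and Tikhonov regularization is optimal.

Section 2 describes the setting. Section 3 states the results and compares them with earlier work, and Section 4 concludes. All proofs are in Appendix A.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{op}$ for the operator norm, $x_+=\max\{x,0\}$, and $\mathbf 1$ for the vector of ones. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on the inertial parameter $\alpha$ and, where it appears, the exponent $\theta$. The same convention applies to the words "small enough".

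## 2 Background: diagonal descent and label noise

Let $X\in\mathbb R^{n\times d}$ have rows $x_i$, let $Y\in\{\pm1\}^n$, and put $z_i=y_ix_i$. For linearly separable data, the minimal norm separating solution is
$$w_*=\operatorname{argmin}\{\|w\| : \langle z_i,w\rangle\ge1\text{ for all }i\}.$$
It is characterized by the existence of a *dual solution* $a_*\in[0,\infty)^n$ such that
$$w_*=\sum_i a_*^iz_i,\qquad \langle z_i,w_*\rangle\ge1\ \text{ for all } i,\text{ with equality if }a_*^i>0.\tag{2.1}$$
The dual variable of [1] is $u=-a$.

We observe labels $\tilde Y$ that differ from $Y$ on a set $S$. Let $\tilde Z$ be the matrix with rows $\tilde z_i=\tilde y_ix_i$. Tikhonov regularization, that is, the soft-margin support vector machine, returns
$$w^\lambda=\operatorname{argmin}_w\ \frac1\lambda\sum_i(1-\langle\tilde z_i,w\rangle)_++\frac12\|w\|^2.$$

Diagonal descent uses a positive nonincreasing schedule $(\lambda_t)_{t\ge1}$ and a step size $0<\gamma\le\|X\|_{op}^{-2}$. For any sequence $(\xi_t)$, write $\hat\xi_t=\xi_t+\beta_t(\xi_t-\xi_{t-1})$. Starting from $a_0=a_1=0$, the method computes
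$$a_{t+1}=\operatorname{proj}_{[0,1/\lambda_t]^n}\big(\hat a_t+\gamma(\mathbf 1-\tilde Z\tilde Z^\top\hat a_t)\big),\qquad \tilde w_t=\tilde Z^\top a_t.\tag{2.2}$$
An index $p$ distinguishes the two algorithms of [1].

- For $p=1$, $\beta_t=0$. This is Algorithm 1, with time shifted by one.
- For $p=2$, $\beta_t=t/(t+\alpha)$ with $\alpha\ge3$. This is Algorithm 2.

**Definition 2.1.** Let $K,U>0$, $\gamma\ge0$, and let $N\ge1$ be an integer. The class $\mathcal D$ consists of the triples $(X,Y,\tilde Y)$, of any size and dimension, such that $(X,Y)$ is separable and
$$\max_i\|x_i\|\le K,\qquad \|a_*\|\le U\text{ for some dual solution},\qquad\gamma\|X\|_{op}^2\le1,\qquad|S|\le N.$$

Taking $\gamma=0$ removes the third condition. We set
$$\delta=KU\sqrt N,\qquad\nu=\gamma K^2N,\qquad\text{and, if }\gamma>0,\quad R=U/\sqrt\gamma.$$
Then $\|w_*\|\le R$ and $\delta=R\sqrt\nu$. For the step size $\gamma=1/(nK^2)$, which is always admissible, $\nu$ is the fraction $N/n$.

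## 3 Main results and stability analysis

### 3.1 The best possible error

The minimax error is
$$\mathcal M=\inf_W\ \sup_{\mathcal D}\ \|W(X,\tilde Y)-w_*\|,$$
where $W$ ranges over all maps, with no limit on computation.

**Theorem 3.1 (Minimax error).** *Let $\nu\le1/256$.*

1. *If $K\delta<1/\sqrt2$, then $\mathcal M=0$.*
2. *If $K\delta\ge1/\sqrt2$, then $(1-3\sqrt\nu)\,\delta\le\mathcal M\le\sqrt2\,\delta$. The lower bound holds already for $d\le2$.*
3. *If $K\delta\ge4$ and $\lambda=2\sqrt N/U$, then $\|w^\lambda-w_*\|\le\delta$ throughout $\mathcal D$.*

*In particular, if $\gamma=0$ and $K\delta\ge4$, then $\mathcal M=KU\sqrt N$ and the soft-margin support vector machine is exactly minimax.*

**Remark 3.1 (Exact recovery).** The estimator in part 1 solves two convex problems. It relabels the inputs with a soft-margin classifier, and then computes the minimal norm separating solution. By part 2, no method achieves exact recovery on $\mathcal D$ for a larger $N$.

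### 3.2 Stability of diagonal descent

From now on $\gamma>0$. The dual mass that does not fit in the box $[0,C]^n$ is
$$B(C)=\sum_i(a_*^i-C)_+\le\frac{U^2}{4C}.\tag{3.1}$$
The inequality follows from $(a-C)_+\le a^2/(4C)$.

**Theorem 3.2 (Stability).** *For $p\in\{1,2\}$, every schedule, every element of $\mathcal D$ and every $T\ge1$,*
$$\|\tilde w_{T+1}-w_*\|\lesssim\frac R{T^{p/2}}+\frac K{T^{p/2}}\sum_{t=1}^Tt^{p/2-1}B(1/\lambda_t)+\delta+\frac{KN}{\lambda_T}.\tag{3.2}$$
*If $\nu T^p$ is small enough, the last term can be replaced by $R\nu T^p$.*

To state matching lower bounds, define
$$\underline{\mathcal E}=\sup_{\mathcal D}\inf_t\|\tilde w_t-w_*\|\ \le\ \overline{\mathcal E}=\inf_t\sup_{\mathcal D}\|\tilde w_t-w_*\|.$$
An upper bound on $\overline{\mathcal E}$ concerns an a priori stopping time. A lower bound on $\underline{\mathcal E}$ applies to every stopping rule, including one that knows $w_*$. We normalize the schedule by
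$$\sigma_t=\frac1{\gamma KR\lambda_t},\qquad s_t=\min\{\sigma_t,t^p\}.$$

**Theorem 3.3 (Exact exponents).** *Let $KR\ge10$ and let $\nu$ be small enough. Suppose that $s_t=t^\theta$ for all $t$, where $0<\theta\le p$. Then*
$$\underline{\mathcal E}\asymp\overline{\mathcal E}\asymp R\,\nu^{\kappa},\qquad\kappa=\min\Big\{\frac12,\frac p{p+2\theta}\Big\}.$$

The case $\theta=p$ includes all faster schedules, such as exponential ones. For $\lambda_t=t^{-\theta}/(\gamma KR)$ with any $\theta>0$, the exponents are as follows.

| | $\kappa=1/2$ | intermediate range | $\kappa=1/3$ |
|---|---|---|---|
| Algorithm 1 | $\theta\le1/2$ | $\kappa=1/(1+2\theta)$ | $\theta\ge1$ |
| Algorithm 2 | $\theta\le1$ | $\kappa=1/(1+\theta)$ | $\theta\ge2$ |

The estimates of [1] assume that the first regularization parameter is at most $1/\|a_*\|$. This assumption has a cost, whatever the subsequent decay.

**Theorem 3.4 (Small initial parameter).** *Let $KR\ge10$ and let $\nu$ be small enough. For $p\in\{1,2\}$ and every schedule with $\lambda_1\le1/U$,*
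$$\underline{\mathcal E}\gtrsim\min\{KUN,\ R\nu^{1/3}\}=\delta\cdot\min\{\sqrt N,\ \nu^{-1/6}\}.$$
*For some schedule with $\lambda_1\le1/U$, the error $\overline{\mathcal E}$ has this order.*

**Remark 3.2 (Saturation).** Above the exact recovery threshold, the optimal error relative to $R$ has order $\delta/R$. Fast schedules give only $(\delta/R)^{2/3}$. The reason is that the optimization error decays like $t^{-p/2}$, whereas the weight of a mislabeled point far from the boundary grows like $t^p$ unless the box stops it.

**Remark 3.3 (The hard data).** The lower bounds in Theorems 3.3 and 3.4 use data in $\mathbb R^6$ with margin at least $1/R$. The step size is almost maximal, since $\gamma\|X\|_{op}^2\ge0.9$. For fixed $KR$, the fraction $N/n$ is proportional to $\nu$ up to constants, so the rates range from $(N/n)^{1/2}$ to $(N/n)^{1/3}$.

### 3.3 Comparison with other stability results

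The closest result is [1, Theorem 5.3]. For Algorithm 1 started at zero, it bounds the error by
$$8K^2\|a_*\|\sqrt{(n+1-2N)N}\;t+4K\|a_*\|\sqrt N$$
plus a geometrically decaying term whose rate depends on a Hoffman constant. For $K=1$ and $1\le N\le n/2$, the first term exceeds $\sqrt n\|a_*\|\ge\|w_*\|$, which is the error of the zero vector. Theorem 3.1 shows that the second term is unavoidable above the threshold, up to its factor $4$. Theorem 3.3 removes the other two terms by using a slow schedule. Theorem 3.4 shows that they cannot be removed under the hypothesis of [1] on the initial parameter.

Dual diagonal descent and its inertial version were introduced in [10, 6], where the noise is small in norm. Flipped labels are closer to the impulsive noise of Hohage and Werner [11], who prove upper bounds for Tikhonov regularization with an $L^1$ data fit. The first inequality of Lemma A.2 below is a hinge loss counterpart of their estimate. Its term $KN/\lambda$ is also familiar from uniform stability [5]. The exact constant needs the second inequality of that lemma.

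Ben-David et al. [4] show that the hinge loss is essentially optimal among convex losses for misclassification error. Talwar [12] gives conditions under which it resists adversarial errors. Theorem 3.1 concerns the recovery of $w_*$ and compares with all estimators. Its lower bound applies the classical two-point argument.

The proof of Theorem 3.2 uses the Lyapunov weights of [3, 7], as do [1, 6]. Unlike [1], it does not compare a noisy trajectory with a clean one. For accelerated methods, nearby trajectories can separate exponentially fast [2].

## 4 Conclusion and possible future work

Above an explicit threshold, no method improves on the error $KU\sqrt N$. Diagonal descent with a polynomial schedule attains this order exactly when the decay is slow enough. In the window $1/\sqrt2<K\delta<4$, we have determined the minimax constant only within a factor $\sqrt2$ (for $\gamma=0$). Our results concern worst-case flips and the distance to $w_*$; random flips or the test error may behave differently. The upper bounds use the values of $N$ and $U$, and we have not studied a posteriori stopping rules.

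## A Appendix

### A.1 General lemmas

Replacing $(x_i,w,a,\gamma,\lambda)$ by $(x_i/K,Kw,K^2a,K^2\gamma,\lambda/K^2)$ preserves all the problems and iterations above. It multiplies $\delta$ and $R$ by $K$, and leaves $\nu$ and $\sigma_t$ unchanged. We therefore **assume $K=1$** throughout, and write $C_t=1/\lambda_t$.

**Lemma A.1** ([3, Lemma 2.3]; see also [1, Lemma A.5]). *Let $f$ be convex with a $(1/\gamma)$-Lipschitz gradient, let $Q$ be closed and convex, and put $y^+=\operatorname{proj}_Q(y-\gamma\nabla f(y))$. Then, for all $x\in Q$,*
$$2\gamma\,(f(y^+)-f(x))\le\|y-x\|^2-\|y^+-x\|^2.$$

**Lemma A.2.** *Let $C=1/\lambda$ and $r=\|w^\lambda-w_*\|$. Then*
$$r\le2NC+B(C)\qquad\text{and}\qquad r\le\max\{4,\ NC+B(C)\}.$$

*Proof.* By the optimality conditions, $w^\lambda=\tilde Z^\top a$ for some $a\in[0,C]^n$ such that $\langle\tilde z_i,w^\lambda\rangle\le1$ if $a^i>0$, and $\langle\tilde z_i,w^\lambda\rangle\ge1$ if $a^i<C$. With $e=w^\lambda-w_*$,
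$$r^2=\sum_{i\notin S}(a^i-a_*^i)\langle z_i,e\rangle+\sum_{i\in S}(a^i+a_*^i)\langle\tilde z_i,e\rangle.$$

Let $i\notin S$. If $a^i>a_*^i$, then $\langle z_i,e\rangle\le0$. If $a^i<\min\{a_*^i,C\}$, then $\langle z_i,e\rangle\ge0$. So the $i$-th term can be positive only if $a^i=C<a_*^i$, and it is at most $r(a_*^i-C)_+$.

For $i\in S$, the term is at most $r(2C+(a_*^i-C)_+)$. Summing gives the first inequality.

Suppose now that $r\ge4$, and let $i\in S$. If $a^i$ or $a_*^i$ vanishes, the term is at most $r\max\{C,a_*^i\}$. If both are positive, then
$$\langle\tilde z_i,e\rangle=\langle\tilde z_i,w^\lambda\rangle+\langle z_i,w_*\rangle\le2,$$
and the term is at most $4\max\{C,a_*^i\}\le r\max\{C,a_*^i\}$. Since $\max\{C,a_*^i\}=C+(a_*^i-C)_+$, the second inequality follows. ∎

### A.2 Proof of Theorem 3.1

**Upper bounds.** Combine Lemma A.2 with (3.1). The choice $C=U/(2\sqrt N)$ gives $r\le\max\{4,\delta\}$, which proves part 3. The choice $C=U/\sqrt{8N}$ gives $r\le\sqrt2\delta$. If $\sqrt2\delta<1$, then $y_i\langle x_i,w^\lambda\rangle\ge1-r>0$ for all $i$. The signs of $Xw^\lambda$ are then the true labels, and these determine $w_*$. This proves part 1.

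**Lower bounds.** It suffices to find two elements of $\mathcal D$ with the same $(X,\tilde Y)$ whose solutions are at distance $2r$, since then $\mathcal M\ge r$.

Suppose first that $1/\sqrt2\le\delta\le\sqrt2$. Let $r=(\sqrt2\delta)^{1/2}\ge\max\{1,\delta\}$. Take $2N$ copies of the input $1/r\in\mathbb R$, and observe $N$ labels of each sign. The two constant labelings have solutions $\pm r$. Their dual weights all equal $r^2/(2N)$, so $\|a_*\|=U$. Also $\gamma\|X\|_{op}^2\le2\nu\le1$.

Suppose next that $\delta\ge\sqrt2$. Take $\eta>0$ with $\sqrt\nu\le\eta\le1/16$, and set
$$r=(1-\eta)(1-2\eta)\delta,\qquad L=\frac\delta{\sqrt\eta},\qquad\omega=\frac{(1-\eta)r-1}L,\qquad m=\Big\lceil\frac{NL^2}{2\eta^2}\Big\rceil.$$
We have $(1-\eta)r\ge(1-4\eta)\sqrt2\ge1$, so $0\le\omega\le\sqrt\eta$. The inputs are $m$ copies of $(1/L,0)$, labeled $+1$, and $N$ copies of each of
$$x_\pm=(-\omega,\ \pm(1-\eta)),$$
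all observed with label $-1$. All inputs have norm at most $1$. Moreover $\|X\|_{op}^2\le m/L^2+2N\le N/\eta^2$, so $\gamma\|X\|_{op}^2\le1$.

Consider the true labeling in which the copies of $x_+$ have label $+1$ and the other labels are as observed. The vector $w=(L,r)$ has inner product $1$ with $(1/L,0)$ and with $x_+$, and
$$\langle x_-,w\rangle=1-2(1-\eta)r\le-1.$$
Condition (2.1) holds with weight $(1-2\eta)\delta/N$ on each copy of $x_+$, weight $0$ on each copy of $x_-$, and weight
$$\frac Lm\big(L+\omega(1-2\eta)\delta\big)\le\frac{L^2(1+\eta)}m$$
on each remaining point. Hence
$$\|a_*\|^2\le\big((1-2\eta)^2+2\eta(1+\eta)^2\big)U^2\le U^2.$$
Exchanging $x_+$ and $x_-$ gives a second element of $\mathcal D$, with solution $(L,-r)$. Thus $\mathcal M\ge r\ge(1-3\eta)\delta$. Take $\eta=\sqrt\nu$, or let $\eta\to0$ if $\nu=0$. ∎

### A.3 Proof of Theorem 3.2

For $p=1$, let $k_t=1$ and $A_t=t+1$. For $p=2$, let $k_t=(t+\alpha)/(\alpha-1)$ and $A_t=k_t^2$. In both cases, for $t\ge1$,
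$$k_t\beta_t=k_{t-1}-1,\qquad0\le A_t-k_t\le A_{t-1}\le A_t,\qquad k_t\asymp t^{p-1},\qquad A_t\asymp t^p.$$
Put
$$e_t=\tilde w_t-w_*,\qquad h^i=1-\langle\tilde z_i,w_*\rangle,\qquad g_t^i=\langle\tilde z_i,\hat e_t\rangle.$$

We first study one coordinate and drop the index $i$. The iterate $a_{t+1}$ is the projection of $\hat a_t+\gamma(h-g_t)$ onto $[0,C_t]$. Define
$$\Delta_t=a_{t+1}-\hat a_t,\qquad\pi_t=(a_t-a_{t-1})_+,\qquad\mu_t=(\hat a_t+\gamma(h-g_t)-C_t)_+,$$
$$J_t(b)=(A_t-k_t)(a_{t+1}-a_t)+k_t(a_{t+1}-b).$$
Since $a_t\in[0,C_t]$,
$$\pi_{t+1}+\mu_t=(\hat a_t-a_t+\gamma(h-g_t))_+\le\beta_t\pi_t+\gamma(h_++|g_t|).\tag{A.1}$$

**Lemma A.3.** *Let $b\ge0$ and $T'\ge1$. With sums over $1\le t\le T'$,*
$$\sum\Big(2g_tJ_t(b)+\frac{A_t\Delta_t^2}\gamma\Big)\le\frac{b^2}\gamma+2h\sum J_t(b)+\frac2\gamma\sum k_t\mu_t(b-C_t)_+.$$
*Moreover, $0\le\sum J_t(0)\lesssim (T')^p\max_{t\le T'+1}a_t$.*

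*Proof.* Write $\gamma g_t=\gamma h-\Delta_t-\mu_t+\mu_t'$, where $\mu'_t\ge0$ is nonzero only if $a_{t+1}=0$. In that case $J_t(b)\le0$. If $\mu_t>0$, then $a_{t+1}=C_t\ge a_t$, so $J_t(b)\ge-k_t(b-C_t)_+$. For the first claim it remains to show that $\sum(A_t\Delta_t^2-2\Delta_tJ_t(b))\le b^2$. The summand equals
$$(A_t-k_t)\big[(\hat a_t-a_t)^2-(a_{t+1}-a_t)^2\big]+k_t\big[(\hat a_t-b)^2-(a_{t+1}-b)^2\big].\tag{A.2}$$

Let $\zeta_t=a_t+k_t(\hat a_t-a_t)$. Then $\zeta_1=0$ and $\zeta_{t+1}=a_t+k_t(a_{t+1}-a_t)$. For $p=2$, the identity
$$(x+k(y-x)-b)^2=k(y-b)^2+k(k-1)(y-x)^2-(k-1)(x-b)^2$$
shows that (A.2) equals $(\zeta_t-b)^2-(\zeta_{t+1}-b)^2$. For $p=1$, (A.2) is at most this difference, because $\zeta_t=\hat a_t=a_t$. The sum telescopes.

The second claim follows from
$$\sum J_t(0)=A_{T'}a_{T'+1}+\sum(A_{t-1}-A_t+k_t)a_t,$$
where each coefficient in the last sum lies in $[0,k_t]$. ∎

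Fix $T$, and let
$$G=\max_{0\le t\le T+1}(t+1)^{p/2}\|e_t\|,\qquad\bar a^i=\max_{t\le T+1}a_t^i.$$
For $1\le t\le T$ we have
$$|g_t^i|\le\|\hat e_t\|\le3Gt^{-p/2},\qquad\|e_{t+1}-\hat e_t\|\le4Gt^{-p/2}.\tag{A.3}$$
We will prove that
$$G\lesssim R+\sum_{t\le T}t^{p/2-1}B(C_t)+T^{p/2}\sum_{i\in S}(a_*^i+\bar a^i).\tag{A.4}$$
If the maximum defining $G$ is attained at $t\le1$, then $G\le2R$. Otherwise, since the right side of (A.4) is nondecreasing in $T$, we may assume that it is attained at $T+1$.

**Step 1: reduction to coordinates.** Let $b^i=a_*^i$ for $i\notin S$ and $b^i=-a_*^i$ for $i\in S$, so that $e_t=\sum_i(a_t^i-b^i)\tilde z_i$. For any vector $e$,
$$\|e_{t+1}\|^2-\|e\|^2\le2\langle\hat e_t,e_{t+1}-e\rangle+\|e_{t+1}-\hat e_t\|^2.$$
Add the cases $e=e_t$ and $e=0$, with weights $A_t-k_t$ and $k_t$. This gives
$$A_t\|e_{t+1}\|^2-A_{t-1}\|e_t\|^2\le2\sum_ig_t^iJ_t^i(b^i)+A_t\|e_{t+1}-\hat e_t\|^2.\tag{A.5}$$

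Call a pair $(i,t)$ *late* if $i\in S$ and $h^i>3Gt^{-p/2}$. Split $e_{t+1}-\hat e_t=\sum_i\Delta_t^i\tilde z_i$ as $\xi+\xi'$, where $\xi'$ collects the late terms. From $\|\xi+\xi'\|^2\le\|\xi\|^2+2\langle\xi',\xi+\xi'\rangle$, the step size condition and (A.3), we get
$$\|e_{t+1}-\hat e_t\|^2\le\frac1\gamma\sum_{i\text{ not late}}(\Delta_t^i)^2+8Gt^{-p/2}\sum_{i\text{ late}}|\Delta_t^i|.$$
Insert this in (A.5) and sum over $t\le T$. We now bound the total contribution of each coordinate to the right side.

**Step 2: correct labels.** Here $b=a_*\ge0$, $h\le0$ and $hb=0$. Therefore $h\sum J_t(b)=h\sum J_t(0)\le0$. Multiply (A.1) by $k_t(b-C_t)_+$ and sum. Since $k_t\beta_t\le k_{t-1}$, $\pi_1=0$, and $(b-C_t)_+$ is nonincreasing, the terms in $\pi$ can be dropped. This leaves
$$\sum k_t\mu_t(b-C_t)_+\le\gamma\sum k_t|g_t|(b-C_t)_+.$$
By Lemma A.3 and (A.3), these coordinates together contribute
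$$\lesssim U^2/\gamma+G\sum_{t\le T} t^{p/2-1}B(C_t).$$

**Step 3: flipped labels.** Here $h>0$ and $J_t(b)=J_t(0)+k_ta_*$. By (A.3), the second summand contributes $\lesssim GT^{p/2}a_*$.

The times that are not late form an initial segment $1,\dots,T'$, possibly empty. Apply Lemma A.3 on this segment with $b=0$. Since $h\le3G(T')^{-p/2}$, the segment contributes $\lesssim h(T')^p\bar a\lesssim GT^{p/2}\bar a$.

At a late time $h-g_t>0$, so $a_t\ge a_{t-1}$ implies $a_{t+1}\ge a_t$. The sequence $a_{T'},\dots,a_{T+1}$ therefore consists of a decreasing part followed by a nondecreasing part. Its total variation is at most $2\bar a$, and hence $\sum_{T'<t\le T}|\Delta_t|\le4\bar a$. The late times contribute
$$\lesssim G\sum_{T'<t\le T}\Big(t^{p/2}|a_{t+1}-a_t|+t^{p/2-1}\bar a+t^{p/2}|\Delta_t|\Big)\lesssim GT^{p/2}\bar a.$$

**Step 4: conclusion.** We have $A_T\|e_{T+1}\|^2\asymp G^2$, $A_0\|e_1\|^2\lesssim R^2$ and $U^2/\gamma=R^2$. Steps 1–3 thus give a quadratic inequality for $G$, which implies (A.4). Now (3.2) follows from $\sum_{i\in S}a_*^i\le\delta$ and $\bar a^i\le C_T$.

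For the last assertion, note that $h^i\le1+\|w_*\|\le2R$, because $\|w_*\|\ge1$. For $p=1$, (A.1) gives $\pi_{t+1}\lesssim\gamma(R+Gt^{-1/2})$. For $p=2$, it gives
$$k_t\pi_{t+1}\le\gamma\sum_{l\le t}k_l(h_++|g_l|),$$
so $\pi_{t+1}\lesssim\gamma(Rt+G)$. In both cases,
$$\sum_{i\in S}\bar a^i\lesssim\nu\,(RT^p+GT^{p/2}).$$
Insert this in (A.4). When $\nu T^p$ is small enough, the term $\nu T^pG$ is absorbed by the left side. ∎

### A.4 A data set that defeats every stopping time

**Proposition A.1.** *Let $R\ge10$, $\sigma_1\ge1$, and $T=4j$ for an integer $j\ge2$. Suppose that $\nu s_T\le1/250$. There is an element of $\mathcal D$ with $d=6$ for which $e_t=\tilde w_t-w_*$ satisfies:*

- *(a) $\|e_t\|\gtrsim RT^{-p/2}$ for all $t\le T$;*
- *(b) if $\sigma_T\sqrt\nu\le1/5$, then $\|e_t\|\ge\delta/10$ for all $t\le T$;*
- *(c) $\|e_t\|\ge R\,(c\,\nu s_j-c'T^{-2})$ for all $t\ge T$, where $c,c'>0$ depend only on $\alpha$.*

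*Proof.* We have $\gamma\le\nu\le1/250$ and $C_t=\gamma R\sigma_t\ge10\gamma$. Choose an integer $m$ such that $L=\sqrt{10\gamma m/9}$ lies in $[R/5,R/4]$. Then
$$L\ge2,\qquad\gamma m/L^2=0.9,\qquad m\,(10\gamma/9)^2\le U^2/14.$$

We specify the vectors $z_i$; any true labels can be used, with $x_i=y_iz_i$. The data consist of three blocks lying in orthogonal planes, so (2.1) and (2.2) decouple. It suffices that each block has vectors of norm at most $1$, squared dual norm at most $U^2/3$, and squared operator norm at most $1/\gamma$. Only the third block has flipped labels.

We use two preliminary facts. First, by summing increments, a real sequence with $\xi_0=\xi_1$ satisfies, for $\varepsilon\ge0$,
$$\xi_{l+1}-\hat\xi_l\le\varepsilon\ \text{ for }1\le l\le t\quad\Longrightarrow\quad\xi_{t+1}-\xi_1\le\varepsilon t^p.\tag{A.6}$$
Second, define $P_0(x)=P_1(x)=1$ and $P_{t+1}(x)=(1-x)\hat P_t(x)$, and write $P_t=P_t(0.9)$. Then $P_2=0.1$, $\hat P_2\in[-0.8,0.1]$, and $|P_{t+1}|\le0.3\max\{|P_t|,|P_{t-1}|\}$. Hence $P_t$ decays geometrically, and
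$$|P_t|\le0.1,\qquad-0.8\le\hat P_t\le0.3\qquad(t\ge2).\tag{A.7}$$

**Block 1: a direction that is learned slowly.** Let $\eta=(5T^p)^{-1/2}$ and $\tau=\eta^2/4$. Take $m$ copies of each of
$$z_\pm=\frac{(1\mp\tau,\ \eta(\tau\pm1))}{L\sqrt{2(1+\tau^2)}}.$$
These vectors have norm at most $1/L$. Let $\phi,\psi\in\mathbb R^{2m}$ have entries $1\mp\tau$ and $\tau\pm1$ respectively. They are orthogonal eigenvectors of the Gram matrix, with eigenvalues $0.9/\gamma$ and $0.9\eta^2/\gamma$. Also $\mathbf 1=(\phi+\tau\psi)/(1+\tau^2)$. Without the projection, the iterates would be
$$a_t=\frac{10\gamma}{9(1+\tau^2)}\Big[(1-P_t)\,\phi+\frac14\big(1-P_t(0.9\eta^2)\big)\psi\Big].\tag{A.8}$$

Replacing both polynomials by $0$ gives a positive vector $a_*$ which the Gram matrix maps to $\mathbf 1$. It is therefore a dual solution, and
$$\|a_*\|^2\le\frac{17}8\cdot\frac{U^2}{14},\qquad w_*=\frac{\sqrt2L}{\sqrt{1+\tau^2}}\,(1,\ \eta/4).$$

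By induction, $|1-P_t(0.9\eta^2)|\le1/2$ for $t\le T$. Indeed, as long as this holds, $|\hat P_t(0.9\eta^2)|\le5/2$, and (A.6) applies to $\pm P_t(0.9\eta^2)$ with $\varepsilon=5\eta^2/2$. Together with (A.7), this places all entries of (A.8) in $(0,2\gamma)$ for $2\le t\le T$. So the projection is inactive and (A.8) gives the true iterates. The second coordinate of $e_t$ then has modulus at least $L\eta/8$, which proves (a).

**Block 2: support vectors that need a large box.** Let $\varepsilon=\delta/5\le L/15$. Take $m$ copies of $(1/L,0)$ and $N$ copies of
$$\big((1-\varepsilon/2)/L,\ 1/2\big).$$
The coordinates of these vectors have modulus at most $1/2$, and $\gamma\|X\|_{op}^2\le0.9+\nu$. Condition (2.1) holds for $w_*=(L,\varepsilon)$. The weight of each of the $N$ points is $2\varepsilon/N$, and that of each other point lies in $\frac{10\gamma}9[\frac{14}{15},\frac{16}{15}]$. Hence
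$$\|a_*\|^2\le\frac{4U^2}{25}+\Big(\frac{16}{15}\Big)^2\frac{U^2}{14}\le\frac{U^2}3.$$
For $t\le T$, the second coordinate of $\tilde w_t$ is at most $NC_T/2=R\nu\sigma_T/2$. Under the hypothesis of (b) this is at most $\varepsilon/2$, which proves (b).

**Block 3: mislabeled points far from the boundary.** Take $m$ copies of $(1/L,0)$ and $N$ copies of $(1/2,-1/2)$. Then $w_*=(L,0)$, with weight $10\gamma/9$ on the first group and $0$ on the second. Again $\gamma\|X\|_{op}^2\le0.9+\nu$. Flip the labels of the second group.

Identical points have identical iterates. Write the contributions of the two groups to $\tilde w_t$ as $(L(1-P_t)+\chi_t,\ 0)$ and $(-v_t,v_t)$. Then $\chi_t=v_t=0$ for $t\le1$, and
$$e_t=(\chi_t-LP_t-v_t,\ v_t).$$
The update of the second group is
$$v_{t+1}=\operatorname{proj}_{[0,R\nu\sigma_t/2]}\Big(\hat v_t+\frac\nu2F_t\Big),\qquad F_t=1+\frac L2(1-\hat P_t)+\frac12\hat\chi_t-\hat v_t.$$
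When the projection is inactive on the first group, its update is
$$\chi_{t+1}=0.1\,\hat\chi_t+0.9\,\hat v_t.\tag{A.9}$$

*Up to time $T$, the sequence $v_t$ is nondecreasing, $v_t\le L/100$, and $|\chi_t|\le3v_t$.* Assume this up to time $t<T$. Then $v_t\le\hat v_t\le2v_t$ and $|\hat\chi_t|\le9v_t$. We have $F_1=1$, and (A.7) gives
$$L/4\le F_l\le2L\qquad(2\le l\le t).$$
Thus $v_{t+1}\ge v_t$. By (A.6), $v_{t+1}\le\nu Lt^p$. With the box constraint, this gives $v_{t+1}\le R\nu s_t/2\le L/100$. The right side of (A.9) has modulus at most $2.7v_t$. By (A.7), it corresponds to a weight in $\frac{10\gamma}9[0.87,1.13]$. So the projection is inactive on the first group, and the induction is complete.

*The flipped points gain weight: $v_{2j}\gtrsim R\nu s_j$.* If their upper constraint is active at some step $t\in[j,2j-1]$, then $v_{2j}\ge R\nu\sigma_j/2$. Otherwise, at all these steps,
$$v_{t+1}-v_t\ge\beta_t(v_t-v_{t-1})+\nu L/8.$$
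For $p=1$, this gives $v_{2j}\ge\nu Lj/8$. For $p=2$, we have $\prod_{t=j}^{2j-1}\beta_t\ge e^{-\alpha}$, so $v_{2j}\ge e^{-\alpha}\nu Lj^2/16$.

*This weight persists.* We must exclude that a later oscillation brings $v_t$ back to zero. Up to an additive constant, the dual objective $\frac12\|\tilde Z^\top a_t\|^2-\langle\mathbf 1,a_t\rangle$ of this block equals
$$\Phi_t=\tfrac12\|e_t\|^2-(L+2)v_t.$$
Let $H_t=\Phi_t+\|a_t-a_{t-1}\|^2/(2\gamma)$. Apply Lemma A.1 with $y=\hat a_t$ and $x=a_t$, which is feasible because the boxes grow. Since $\beta_t\le t/(t+1)$, we obtain for all $t\ge1$
$$H_{t+1}\le H_t,\qquad(t+1)^2H_{t+1}\le t^2H_t+(2t+1)\Phi_t.\tag{A.10}$$
For $t\le T$, we have $\|e_t\|^2\le2L^2P_t^2+33v_t^2$ and $v_t\le L/100$. Hence
$$\Phi_t\le L^2P_t^2-\tfrac12(L+2)v_t.$$
Sum (A.10) over $t<T$, using $H_1=L^2/2$, the geometric decay of $P_t$, and $\sum_{t=2j}^{T-1}(2t+1)=3T^2/4$. For an absolute constant $c''$, we get
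$$H_T\le c''L^2T^{-2}-\tfrac38(L+2)v_{2j}.$$
For $t\ge T$, we have $-(L+2)v_t\le\Phi_t\le H_t\le H_T$. Therefore
$$\|e_t\|\ge v_t\ge\tfrac38v_{2j}-c''LT^{-2},$$
which proves (c). ∎

### A.5 Proof of Theorem 3.3

Recall that $C_t=\gamma R\sigma_t$. The last term of (3.2) is thus $R\nu\sigma_T$, and (3.1) gives $B(C_t)\le R/(4\sigma_t)$. We always have $\sigma_t\ge t^\theta$, with equality if $\theta<p$ and $t\ge2$.

**The case $\theta<p/2$.** The right side of (3.2) is $\lesssim R(T^{-\theta}+\sqrt\nu+\nu T^\theta)$ for $T\ge2$. Taking $T=\lceil\nu^{-1/(2\theta)}\rceil$ gives $\overline{\mathcal E}\lesssim R\sqrt\nu$.

For the lower bound, apply Proposition A.1 with the largest $j$ such that $(4j)^\theta\sqrt\nu\le1/5$. Then $\nu s_j\asymp\nu s_{4j}\asymp\sqrt\nu$, and $j^{-2}\le j^{-2\theta}\lesssim\nu$. Parts (b) and (c) give $\|e_t\|\gtrsim R\sqrt\nu$ at all times.

**The case $\theta\ge p/2$.** The function $B$ is nonincreasing, and $t^{p/2-1}\le2(t^{p/2}-(t-1)^{p/2})$. Hence
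$$\sum_{t\ge1}t^{p/2-1}B(C_t)\le2\int_0^\infty B(\gamma Rx)\,dx=\frac{\|a_*\|^2}{\gamma R}\le R.$$
Let $j=\lceil\nu^{-2\kappa/p}\rceil$, so that $j^{-p/2}\asymp\nu j^\theta\asymp\nu^\kappa\ge\sqrt\nu$. Theorem 3.2 with $T=j$ gives $\overline{\mathcal E}\lesssim R\nu^\kappa$; for $\theta=p$ we use its last assertion.

Proposition A.1 applies with the same $j$, and $j^{-2}\le\nu^{2\kappa}$. Parts (a) and (c) give $\|e_t\|\gtrsim R\nu^\kappa$ at all times. ∎

### A.6 Proof of Theorem 3.4

The hypothesis gives $\sigma_t\ge U/(\gamma R)=\sqrt{N/\nu}\ge1$. Let $j=\lceil\nu^{-2/(3p)}\rceil$. Then
$$\nu s_{4j}\lesssim\nu^{1/3},\qquad\nu s_j\ge\min\{\sqrt{N\nu},\nu^{1/3}\}\ge\sqrt\nu,\qquad j^{-2}\le\nu^{2/3}.$$
Parts (a) and (c) of Proposition A.1 give, at all times,
$$\|e_t\|\gtrsim R\min\{\sqrt{N\nu},\nu^{1/3}\}=\min\{UN,R\nu^{1/3}\}.$$

For the upper bound, note that $B(C_t)=0$, since $C_t\ge U$. The last assertion of Theorem 3.2 with $T=j$ gives $\overline{\mathcal E}\lesssim R\nu^{1/3}$. If the schedule also satisfies $\lambda_T\ge1/(2U)$ at $T=\lceil\nu^{-1/p}\rceil$, then (3.2) at this time gives $\overline{\mathcal E}\lesssim UN$. ∎
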